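\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cm}{\mathrm{C}^{\mathrm{mem}}}

\begin{document}
\title{Multishot Decoding with Memory in the Diamond Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error communication over many uses of the Diamond Network, against an adversary that may corrupt a different source edge in each round. With memoryless intermediate nodes and an alphabet of size $q$, the capacity is $\log_q(q-1)$, so one alphabet symbol is lost. We prove that if the nodes may remember earlier rounds, then the limiting capacity is strictly larger for every $q$. For all sufficiently large $q$ it is at least $\log_q(q-\kappa/\ln q)$, where $\kappa$ is an absolute constant, so the loss tends to zero. In contrast, codes that send the same word on the two parallel edges lose at least $1/2-O(1/q)$ symbols.
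\end{abstract}

\section{Introduction}

When errors are confined to a known part of a network, the intermediate nodes may have to take part in correcting them. A framework for such restricted adversaries, together with a Singleton Cut-Set Bound, was given in~\cite{RK}. The Diamond Network of~\cite{BR,BKR1} is the smallest example in which this bound is not attained. Over an alphabet of size $q$ the bound equals $1$, while the one-shot capacity is $\log_q(q-1)$, because one symbol is spent on announcing that an error was detected. One-shot capacities of related families were studied in~\cite{BKR2,Kurz,HKKR}.

Cotardo, Matthews, Ravagnani and Shapiro~\cite{CMRS1} asked whether repeated use of the network recovers the lost symbol. For an adversary that stays on one edge, they obtain $q^i-1$ messages in $i$ rounds. Their main theorem concerns an adversary that may change edge in each round. It states that the $i$-shot capacity then remains $\log_q(q-1)$ for every $i$. The same value appears in the extended version~\cite[Proposition~4.3]{CMRS2}, and we know of no earlier scheme with a higher rate against this adversary. In that theorem the nodes process each round separately.

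In this paper, we keep the network, the adversary and the zero-error requirement, and we allow the nodes to use what they received in earlier rounds. Let $\Cm(q)$ be the resulting capacity as the number of rounds grows. Our main result, Theorem~\ref{main}, is that
\[
\Cm(q)\ \ge\ \log_q\Big(q-\frac{\kappa}{\ln q}\Big)
\]
for an absolute constant $\kappa$ and all sufficiently large $q$. Hence all but a vanishing fraction of the lost symbol can be recovered. We also show that $\Cm(q)>\log_q(q-1)$ for every $q\ge2$.

Two upper bounds explain what such a scheme needs. No gain is possible without memory at the node with two incoming edges. Moreover, even with memory, codes that send the same word on these two edges cannot exceed the rate $\log_q(q-1/2+O(1/q))$. This class includes the repetition codes of~\cite{BR,BKR1,CMRS1}. We do not determine $\Cm(q)$ exactly.

Several of our tools are borrowed. Graph coloring for a receiver with side information goes back to Witsenhausen~\cite{Wit}, and serving several kinds of side information with one transmission is the idea of index coding~\cite{BK}. Our encoder depends on the past of the message, as in tree codes~\cite{Sch}, and we use a little side information to select from a short list, as in~\cite{Gur}. Comparisons and guesses at intermediate nodes were used in~\cite{KHEA,KTT} against adversaries with a fixed location.

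Section~\ref{sec:model} fixes the model. Section~\ref{sec:all} contains the strict gain and the upper bounds, Section~\ref{sec:large} proves the main theorem, and Section~\ref{sec:open} lists some open questions.

\section{Network Decoding with Memory}\label{sec:model}

Let $q\ge2$ be an integer. We identify the \textbf{alphabet} $\A$ with $\mathbb{Z}/q\mathbb{Z}$, represented by $\{0,\dots,q-1\}$. Distances between words are Hamming distances, and $v_J$ is the restriction of a word $v$ to a set $J$ of positions.

The \textbf{Diamond Network} has a source $S$, intermediate nodes $V_1,V_2$ and a terminal $T$. Its edges are $e_1:S\to V_1$, two parallel edges $e_2,e_3:S\to V_2$, and $e_4:V_1\to T$, $e_5:V_2\to T$. Every edge carries one symbol per round. In each round the adversary may alter the symbol on at most one of $e_1,e_2,e_3$, and the edge may vary from round to round. This is Scenario~A.2 of~\cite{CMRS1}. We write $z,y,y'$ for the words received over $e_1,e_2,e_3$, and we call $(y,y')$ the \textbf{view} of $V_2$.

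\begin{definition}
A \textbf{network code} for $i$ rounds is a pair of functions $\F_1:\A^i\to\A^i$ and $\F_2:\A^i\times\A^i\to\A^i$. Such a function is \textbf{memoryless} if its $j$-th output depends only on the inputs of round $j$. It is \textbf{causal} if its $j$-th output depends only on rounds $1,\dots,j$. An \textbf{outer code} $C\subseteq(\A^i)^3$ is \textbf{unambiguous} if $(\F_1(z),\F_2(y,y'))$ determines the transmitted codeword, whatever the adversary does. Its \textbf{rate} is $\frac1i\log_q|C|$.
\end{definition}

\begin{theorem}[{\cite[Theorem~13]{BKR1} for $i=1$; \cite[Section~IV]{CMRS1}}]\label{old}
If both nodes are memoryless, then the largest rate of an unambiguous code is $\log_q(q-1)$ for every $i\ge1$.
\end{theorem}

\begin{definition}
Let $\Cm_i(q)$ be the largest rate of an unambiguous code for $i$ rounds when both nodes are causal. The \textbf{multishot capacity with memory} is $\Cm(q)=\lim_{i\to\infty}\Cm_i(q)$.
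\end{definition}

Codes can be used one after another, so $i\,\Cm_i(q)$ is superadditive. The limit therefore exists and equals the supremum. Two codewords $(a,b,c)$ and $(a,\tilde b,\tilde c)$ can both be received as $(a,b,\tilde c)$, which gives $\Cm(q)\le1$.

Fix an outer code. We say that a set of views can be \textbf{reported with $N$ values} if there is a function on it, the \textbf{report}, that takes at most $N$ values and has the following property: whenever the view lies in the set, the report and $z$ determine the codeword.

\begin{lemma}\label{delay}
Suppose that an outer code for $m$ rounds has $q^m$ words and that the set of all views can be reported with $N\ge q^m$ values. Then $\Cm(q)\ge m/\lceil\log_qN\rceil$.
\end{lemma}
\begin{proof}
Use $s+1$ frames of $m'=\lceil\log_qN\rceil$ rounds. The source starts each of the first $s$ frames with a codeword and otherwise sends zeros. The node $V_1$ forwards its input. The node $V_2$ spends each frame after the first sending the report on the preceding frame. This scheme is causal and unambiguous, and its rate is $sm/((s+1)m')$. Let $s\to\infty$.
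\end{proof}

\section{Multishot Regime for Arbitrary Alphabets}\label{sec:all}

We first show that memory gives a gain for every alphabet, and then we identify what limits the gain.

\subsection{A Strict Gain}

\begin{proposition}\label{gain}
For every $q\ge2$ we have $\Cm(q)\ge\log_{q+1}q>\log_q(q-1)$.
\end{proposition}
\begin{proof}
Take the code $\{(a,a,a):a\in\A^m\}$. For round $j$, let $V_2$ report $y_j$ if $y_j=y'_j$, and a new symbol $\star$ otherwise. In the first case $a_j=y_j$, and in the second $a_j=z_j$. Apply Lemma~\ref{delay} with $N=(q+1)^m$ and let $m\to\infty$. The strict inequality follows from $\ln(q-1)\ln(q+1)\le\big(\frac12\ln(q^2-1)\big)^2<(\ln q)^2$.
\end{proof}

\subsection{Upper Bounds}

The next result extends the upper bound of Theorem~\ref{old} by allowing memory at $V_1$. The argument in~\cite{CMRS1} assumes that the source avoids a reserved symbol. We give a proof for arbitrary outer codes, based on Shannon's fractional covering method~\cite{Sha}.

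\begin{proposition}\label{memoryless}
If $\F_2$ is memoryless and $\F_1$ is arbitrary, then every unambiguous code for $i$ rounds has at most $(q-1)^i$ words.
\end{proposition}
\begin{proof}
Fix a round, and let $f:\A^2\to\A$ be the function used by $V_2$ in it. Call two triples \emph{confusable} if both can lead to the same input of $V_1$ and the same output of $V_2$. For $\xi=(a,b,c)\in\A^3$ put
\[
s(\xi)=f(b,c),\qquad W(\xi)=\{f(b',c'):b'=b\text{ or }c'=c\}.
\]
If $s(\xi')\in W(\xi)$, then $\xi$ and $\xi'$ are confusable, since both can lead to $(a,s(\xi'))$. Any two sets $W(\xi),W(\xi')$ intersect, so a triple with $W(\xi)=\{s(\xi)\}$ is confusable with all triples. In every case we can therefore choose $t(\xi)\ne s(\xi)$ such that $\xi$ is confusable with each $\xi'$ satisfying $s(\xi')\in\{s(\xi),t(\xi)\}$.

Choose an ordered pair $(\alpha,\beta)$ of distinct symbols uniformly at random, and select the triples with $s(\xi)=\alpha$ or $(s(\xi),t(\xi))=(\beta,\alpha)$. The selected triples are pairwise confusable. Each triple is selected with probability $\frac1q+\frac1{q(q-1)}=\frac1{q-1}$. Do this independently in all rounds. At most one codeword is selected in every round, and taking expectations gives $|C|(q-1)^{-i}\le1$.
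\end{proof}

\begin{proposition}\label{half}
Let $C$ be unambiguous for an arbitrary network code on $i$ rounds. If $b=c$ for all $(a,b,c)\in C$, then
\[
|C|^{1/i}\le\frac{q^2}{\sqrt{q^2+q-1}}=q-\frac12+O\Big(\frac1q\Big).
\]
\end{proposition}
\begin{proof}
Choose $z,\tilde z\in\A^i$ independently and uniformly. Call an ordered pair of codewords $(a,b,b),(\tilde a,\tilde b,\tilde b)$, possibly equal, \emph{good} if $z_j=a_j$ and $\tilde z_j=\tilde a_j$ whenever $b_j\ne\tilde b_j$. In a good pair, the first word can be received as $(z,b,\tilde b)$ and the second as $(\tilde z,b,\tilde b)$. Hence $\F_2(b,\tilde b)$ determines the pair, and there are at most $q^i$ good pairs.

The expected number of good pairs is $v^\top M^{\otimes i}v$. Here $v_b$ counts the codewords with second component $b$, and the $q\times q$ matrix $M$ has entries $1$ on the diagonal and $q^{-2}$ elsewhere. This matrix is positive semidefinite, with eigenvalue $\lambda=1+(q-1)/q^2$ on the all-one vector. Projecting $v$ onto the all-one vector gives $q^i\ge\lambda^i|C|^2/q^i$.
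\end{proof}

For the binary alphabet we can also separate $\Cm(q)$ from the cut-set bound.

\begin{proposition}\label{binary}
We have $\Cm(2)\le\frac43-\frac14\log_23<0.94$.
\end{proposition}
\begin{proof}
Let $X$ be a uniform word of an unambiguous code $C$. Let $N_1,\dots,N_i$ take the values $0,2,3$ with probabilities $\frac23,\frac16,\frac16$, and let $G$ contain each round with probability $\frac34$. All these choices are independent. In round $j$ the adversary flips $e_{N_j}$ if $N_j\neq0$, and flips $e_1$ if $N_j=0$ and $j\in G$. Then $z$ is uniform and independent of $X$.

Put $Y=\F_2(y,y')$, which is a function of $(X,N)$. Shearer's inequality~\cite{CGFS} gives $H(N_G\mid G,X,Y)\ge\frac34H(N\mid X,Y)$. Also $H(N_G\mid G,X)=\frac34H(N)$, so $I(Y;N_G\mid G,X)\le\frac34H(Y\mid X)$. Since $z$ is a function of $(X,G,N_G)$, we get $H(Y\mid X,z)\ge\frac14H(Y\mid X)$. Therefore
\[
\log_2|C|=I(X;Y\mid z)\le\tfrac34H(Y)+\tfrac14I(X;Y)\le\tfrac34i+\tfrac14\big(2i-H(N)\big).
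\]
Finally, $H(N)=i(\log_23-\frac13)$.
\end{proof}

\section{Multishot Regime for Large Alphabets}\label{sec:large}

This section is devoted to the bound
\[
\Cm(q)\ge1-\frac{\kappa}{q(\ln q)^2}\qquad\text{for all sufficiently large }q.
\]
The scheme of Proposition~\ref{gain} pays for telling $T$ in which rounds $V_2$ saw an error. In the hardest case, that of few errors, our $V_2$ instead sends a guess of the message and withholds most error positions. If the guess is right, then $z$ agrees with it at these positions, and the outer code is designed so that $T$ can test the guess by counting agreements. If the guess is wrong, then the adversary must have spent most of a final segment on $e_2$ or $e_3$. The edge $e_1$ then delivers enough information to correct the guess.

Throughout, $q$ is fixed and exceeds a suitable absolute constant, and $B$ is a multiple of $10$ that tends to infinity. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $B\to\infty$ and may depend on $q$. The constants $\kappa,\kappa_1,\kappa_2$ are absolute. We repeatedly use that a graph with all degrees less than $D$ can be properly colored with $D$ colors. All maps and colorings are agreed on in advance.

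\subsection{The Outer Code}

\begin{notation}
Put
\[
K=\big\lfloor\tfrac14\log_{72}q\big\rfloor,\quad p=72^K\le q^{1/4},\quad r=\lfloor q/22\rfloor,\quad \ell=Br,\quad n=K\ell,\quad \rho=\lceil\ell/\sqrt q\,\rceil .
\]
We use $n+\ell$ rounds, divided into $K$ \textbf{data segments} followed by one \textbf{check segment}, all of length $\ell$. Each data segment consists of $B$ \textbf{blocks} of length $r$, and $\B$ is the set of all $KB$ blocks. The $k$-th \textbf{digit} of a nonnegative integer is its coefficient of $72^{k-1}$ in base $72$. A \textbf{box} is a Cartesian product of subsets of $\A$ of size one or two.
\end{notation}

For large $q$ and $B$ we have
\begin{equation}\label{ineq}
p^{3KB}(1+3p/q)^n\le \e^{\rho},\qquad p^{KB}q^{4\rho}\le2^{\ell/10},\qquad 6\e K(p+1)/\sqrt q\le \e^{-1}.
\end{equation}
Indeed, the logarithms of the first two left-hand sides are at most $\ell(3K\ln p/r+3Kq^{-3/4})$ and $\ell(K\ln p/r+5q^{-1/2}\ln q)$, and $K\le\ln q$.

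\begin{lemma}\label{hash}
There are a map $\phi:\A^\ell\to\{0,\dots,35\}^{\B}$ and an integer $L=O(\sqrt B)$ with the following property. Let $X\subseteq\A^\ell$ be a box, let $\B'\subseteq\B$ satisfy $|\B'|\ge\max\{\sqrt B,\log_2|X|\}$, and for $b\in\B'$ let $S_b\subseteq\{0,\dots,35\}$ have size at most $9$. Then fewer than $L$ words $v\in X$ satisfy $\phi(v)_b\in S_b$ for all $b\in\B'$.
\end{lemma}
\begin{proof}
Choose $\phi$ uniformly at random. For fixed $X,\B',(S_b)$, the probability that $L$ such words exist is at most $(|X|4^{-|\B'|})^L\le2^{-L\sqrt B}$. There are at most $q^{2\ell}2^{37KB}=2^{O(B)}$ choices of $X,\B',(S_b)$, so a union bound applies.
\end{proof}

Write $u\in\A^n$ as $(u^1,\dots,u^K)$ according to the data segments. The \textbf{tag} of a block $b$ in segment $k'$ is
\[
h_b(u)=\sum_{k<k'}\phi(u^k)_b\,72^{k-1}.
\]
It depends only on earlier segments and satisfies $0\le2h_b(u)<p$. For $k<k'$, the $k$-th digits of $h_b(u)$ and $2h_b(u)$ are $\phi(u^k)_b$ and $2\phi(u^k)_b$. Let $h(u)\in\A^n$ be the word that equals $h_b(u)$ throughout each block $b$.

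A ball of radius $2\rho$ in $\A^n$ has at most $(\e nq/(2\rho))^{2\rho}\le q^{4\rho}$ elements. Hence there is a coloring $\chi$ of $\A^n$ with $q^{4\rho}$ colors in which distinct words of the same color are at distance more than $2\rho$. The \textbf{signature} of $u$ is $\sigma(u)=(h(u),\chi(u))$. By~\eqref{ineq}, the set $\Sigma$ of signatures has size at most $2^{\ell/10}$.

Let $\gamma=3^{11}$, and let $\Gamma$ consist of the $P=2^{11}$ integers in $[0,\gamma)$ whose ternary expansions use only $0$ and $1$. If $g,g',g''\in\Gamma$ and $g'+g''=2g$, then $g=g'=g''$. This also holds modulo $q$, since $q$ is large. Choose $\tau:\Sigma\to\Gamma^\ell$ so that the images of distinct signatures agree in fewer than $\ell/10$ positions. A greedy choice works, because each chosen word excludes at most $2^\ell P^{9\ell/10}=P^\ell2^{-\ell/10}$ words.

The outer code has one word for each $(u,x)\in\A^n\times\A^\ell$. With $h=h(u)$ and $\sigma=\sigma(u)$, the source sends
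\[
(u,\ u+h,\ u+2h)\ \text{ in the data segments},\qquad (x,\ x+\tau(\sigma),\ x+2\tau(\sigma))\ \text{ in the check segment}.
\]
The entries of $\tau(\sigma)$ are the tags of the check segment. From now on, $u,x,h,\sigma$ refer to the transmitted word.

Put $d=y'-y$. If round $j$ carries $(v,v+g,v+2g)$, then at most one of these symbols is altered, so
\begin{equation}\label{basic}
v\in\{y_j-g,\ y'_j-2g\},\qquad d_j=g\ \Rightarrow\ v=y_j-g,\qquad d_j\ne g\ \Rightarrow\ v=z_j.
\end{equation}

\subsection{Tools for the Report}

\begin{lemma}\label{isolate}
Consider $\e^{O(B)}$ pairs $(\omega,W)$, where $W$ is a subset of a fixed finite set, $\omega\in W$ and $|W|\le M$. There is a list of $O(MB)$ sets such that, for each pair, some set $U$ in the list satisfies $U\cap W=\{\omega\}$.
\end{lemma}
\begin{proof}
Put each element into $U$ independently with probability $1/M$. This works for a given pair with probability at least $1/(\e M)$. Take $O(MB)$ independent sets and use a union bound.
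\end{proof}

We say that $U$ \textbf{isolates} $\omega$ in $W$. In our applications the pairs are determined by the view, and there are $q^{2(n+\ell)}=\e^{O(B)}$ views.

Let $\Theta=\{0,\dots,p-1\}$ in the data segments and $\Theta=\Gamma$ in the check segment. Define the \textbf{trace} $(\pi,w)$ of the view by
\[
(\pi_j,w_j)=\begin{cases}(d_j,y_j)&\text{if }d_j\in\Theta,\\(\star,0)&\text{otherwise.}\end{cases}
\]
By~\eqref{basic}, the message symbol of round $j$ is determined by $z_j$, the trace and the tag of that round.

On a set of $m$ rounds in one segment, and for $g\in\Theta^m$, let $\Delta(g,\pi)$ be the set of $\delta\in\A^m$ such that $\delta_j=0$ when $\pi_j=\star$, and $\delta_j\in\{0,\pm(g_j-\pi_j)\}$ when $\pi_j\notin\{\star,g_j\}$. This set is symmetric and contains $0$. If $g$ and $\pi$ are at distance at least $f$, then $|\Delta(g,\pi)|\le3^fq^{m-f}$.

When $g$ is the true tag word and $\pi_j\notin\{\star,g_j\}$, \eqref{basic} gives
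\begin{equation}\label{two}
w_j-z_j\in\{g_j,\ 2g_j-\pi_j\}.
\end{equation}
Thus any two words $w$ that are possible for the same $g,\pi,z$ differ by an element of $\Delta(g,\pi)$.

\begin{lemma}\label{trace}
Consider $m$ rounds in one segment and a nonempty set $\G\subseteq\Theta^m$ known to $V_2$ and $T$. In each case below, $V_2$ can send a value from which $T$ recovers the trace on these rounds, provided that $T$ knows the true tag word and that this word lies in $\G$.
\begin{enumerate}
\item[(a)] If $T$ knows $\pi$, and all words of $\G$ are at distance at least $f$ from $\pi$, then $|\G|3^fq^{m-f}$ values suffice.
\item[(b)] In general, $|\G|^2(q+3|\Theta|)^m$ values suffice.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), join distinct words of $\A^m$ whose difference lies in $\bigcup_{g\in\G}\Delta(g,\pi)$. Color this graph properly and send the color of $w$. The words that $T$ considers possible form a clique, so the color identifies $w$.

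For (b), send a word of $\G$ nearest to $\pi$, say at distance $f$, together with $\pi$ and the value from (a). The number of possibilities is at most
\[
|\G|\sum_f\binom mf|\Theta|^f\,|\G|3^fq^{m-f}=|\G|^2(q+3|\Theta|)^m.\qedhere
\]
\end{proof}

For a set $J$ of data rounds, apply Lemma~\ref{trace}(b) to each data segment with $J$ removed. Take for $\G$ the at most $p^B$ words that are constant on blocks. We call the $K$ resulting values the \textbf{description outside $J$}. For fixed $J$ it takes at most $p^{2KB}(q+3p)^{n-|J|}$ values.

The next lemma shows that a wrong guess of the signature can be corrected by the check segment, although this segment also carries $\ell$ message symbols. Put $N_0=2(q+3P+3)^\ell$.

\begin{lemma}\label{check}
Suppose that $V_2$ has chosen a \textbf{note} $\eta\in\A^{\ell/10}$ and a signature $\hat\sigma$ such that $\tau(\hat\sigma)$ is within distance $\ell/10$ of $d$ on the check segment. Then $V_2$ can send one of at most $N_0$ values so that both of the following hold.
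\begin{enumerate}
\item[(a)] If $T$ knows that $\sigma=\hat\sigma$, and knows $\sigma$ and $\eta$, then it recovers $x$.
\item[(b)] If $T$ knows that $\sigma\ne\hat\sigma$, then it recovers $\hat\sigma$, $\eta$, $\sigma$ and $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work on the check segment. Put $\hat g=\tau(\hat\sigma)$, $F=\{j:\pi_j\ne\hat g_j\}$ and $f=|F|\le\ell/10$. Note that $\hat\sigma,F,\pi_F$ determine $\pi$. For fixed $(F,\pi_F)$, form a graph on the triples $(\hat\sigma,\eta,w)$ that can occur with it. Join distinct triples $(\hat\sigma,\eta,w)$ and $(\hat\sigma',\eta',w')$ if
\begin{enumerate}
\item[(i)] $(\hat\sigma,\eta)=(\hat\sigma',\eta')$ and $w-w'\in\Delta(\hat g,\pi)$, or
\item[(ii)] $w_j-w'_j\in\{-3\gamma,\dots,3\gamma\}$ modulo $q$ in at least $6\ell/10$ rounds.
\end{enumerate}
A vertex has fewer than $3^fq^{\ell-f}$ neighbors of type (i). For large $q$, its number of neighbors of type (ii) is at most
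\[
2^{\ell/10}\,q^{\ell/10}\,2^\ell\,(6\gamma+1)^{6\ell/10}q^{4\ell/10}\le q^{9\ell/10}\le3^fq^{\ell-f}.
\]
The node sends $F$, $\pi_F$ and the color of its triple in a proper coloring. This takes at most $\sum_f\binom\ell f(P+1)^f\cdot2\cdot3^fq^{\ell-f}=N_0$ values.

In case (a), the edges of type (i) allow $T$ to recover $w$, and hence $x$.

In case (b), put $g=\tau(\sigma)$. At least $8\ell/10$ rounds satisfy $j\notin F$ and $g_j\ne\hat g_j$. In these rounds \eqref{two} gives
\begin{equation}\label{good}
w_j-z_j\in\{g_j,\ 2g_j-\hat g_j\}\subseteq\{-\gamma,\dots,2\gamma\}.
\end{equation}
The terminal looks for a triple of the received color with $w_j-z_j\in\{-\gamma,\dots,2\gamma\}$ in at least $8\ell/10$ rounds. The true triple qualifies, and two distinct qualifying triples would be adjacent by (ii). So $T$ recovers $\hat\sigma,\eta,w$ and $\pi$.

Since $\Gamma$ contains no nontrivial three-term progression, at most one $g_j\in\Gamma\setminus\{\hat g_j\}$ satisfies~\eqref{good} in a given round. Let $T$ take this value when it exists, and an arbitrary value otherwise. The resulting word agrees with $\tau(\sigma)$ in at least $8\ell/10$ positions, and with any other word of $\tau(\Sigma)$ in at most $3\ell/10$. This determines $\sigma$, and then $x$.
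\end{proof}

\subsection{The Network Code}

A word $\hat u\in\A^n$, with $\hat h=h(\hat u)$ and $\hat\sigma=\sigma(\hat u)$, is a \textbf{guess} for a view if two conditions hold. First, $\tau(\hat\sigma)$ is within distance $\ell/10$ of $d$ on the check segment. Second,
\[
\hat u\in X:=\prod_{j=1}^n\{y_j-\hat h_j,\ y'_j-2\hat h_j\}.
\]
If a guess exists, then $V_2$ picks one by a fixed rule and puts $E=\{j\le n:d_j\ne\hat h_j\}$. The factors of $X$ have size two exactly on $E$. We treat three classes of views in turn.

\begin{proposition}\label{case1}
The views without a guess can be reported with $q^{n+\ell}$ values.
\end{proposition}
\begin{proof}
By~\eqref{basic}, the word $u$ satisfies the second condition for a guess. Hence $\tau(\sigma)$ is at distance more than $\ell/10$ from $\pi$ on the check segment. The report consists of the description outside $\emptyset$, the word $\pi$ on the check segment, and the value of Lemma~\ref{trace}(a) for that segment. For the last item take $f=\ell/10$, and let $\G$ consist of the words of $\tau(\Sigma)$ at distance at least $f$ from $\pi$.

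The terminal decodes the segments in order, computing the tags of each from the earlier ones. By~\eqref{ineq}, the number of reports is at most $q^n\e^\rho(P+1)^\ell6^{\ell/10}q^{9\ell/10}$, which is at most $q^{n+\ell}$ for large $q$.
\end{proof}

\begin{proposition}\label{case2}
The views with a guess and $|E|>\rho$ can be reported with $q^n\e^{o(B)}N_0$ values.
\end{proposition}
\begin{proof}
Choose $J\subseteq E$ of size $m=\min\{|E|,\ell/10\}\ge\rho$. Then $|\sigma(X)|\le\min\{2^{|E|},|\Sigma|\}\le2^m$. The report consists of:
\begin{enumerate}
\item $\hat h$, $J$ and $\pi_J$;
\item the value of Lemma~\ref{trace}(a) for the part of $J$ in each segment, where $\G$ contains only the restriction of $\hat h$ (this takes $3^m$ values in all, since $J\subseteq E$);
\item the description outside $J$;
\item a set $U$ from Lemma~\ref{isolate}, with $M=2^m$, that isolates $\hat\sigma$ in $\sigma(X)$;
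\item the value of Lemma~\ref{check} for $\hat\sigma$, the note being $w_J$ padded with zeros.
\end{enumerate}

The terminal first decides whether $\sigma=\hat\sigma$. Having recovered $u^1,\dots,u^{k-1}$, it computes the true tags of segment $k$. If they differ from $\hat h$, then $\sigma\ne\hat\sigma$. Otherwise it recovers $u^k$, using item~3 outside $J$ and $u_j=z_j$ on $J$. If all segments are recovered in this way, then $h=\hat h$ and so $u\in X$. In that case $\sigma=\hat\sigma$ if and only if $\sigma(u)\in U$.

If $\sigma=\hat\sigma$, then $T$ already knows $u$. It obtains $w_J$ from item~2 and $x$ from Lemma~\ref{check}(a). If $\sigma\ne\hat\sigma$, then it obtains $w_J$, $h$ and $x$ from Lemma~\ref{check}(b). Items~1 and~3 then complete the trace of the data segments, which gives $u$.

We have $\binom nm\le(\e K\sqrt q)^m$. By~\eqref{ineq}, the number of values of items 1--4 for fixed $m$ is at most
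\[
p^{3KB}\big(6\e K(p+1)\sqrt q\big)^m(q+3p)^{n-m}\,O(B)\le q^n\e^{\rho-m}O(B)\le q^nO(B).
\]
There are $O(B)$ choices of $m$.
\end{proof}

\begin{proposition}\label{case3}
The views with a guess and $|E|\le\rho$ can be reported with $q^n\e^{\kappa_1B+o(B)}N_0$ values, where $\kappa_1$ is an absolute constant.
\end{proposition}

The point is that $\kappa_1$ does not grow with the number $K$ of data segments.

\begin{proof}
\emph{Step 1: classifying the segments.} For a block $b$ put $t_b=|E\cap b|$. A block with $t_b=t\ge1$ is \textbf{marked} if its segment has at most $4^{-t}B$ blocks $b'$ with $t_{b'}=t$. For a marked block $b$, let $j(b)$ be the first round of $E\cap b$. Let $H_k$ be the part of $E$ in the marked blocks of segment $k$.

A segment has at most $B/3$ marked blocks. If it has at least one, its \textbf{level} is the integer $\nu\ge1$ for which their number lies in $(2^{-\nu-1}B,2^{-\nu}B]$. Put $\eps_\nu=(\nu+1)2^{-\nu}\le1$. For $s\ge1$, at most $\sum_{t\ge s}4^{-t}B\le2^{-s}B$ marked blocks of a segment have $t_b\ge s$. So a segment $k$ of level $\nu$ satisfies
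\[
|H_k|\le\sum_{s\ge1}\min\{2^{-\nu},2^{-s}\}B=\eps_\nu B.
\]

Among the segments of level $\nu$, call the last $2(\nu+1)$ \textbf{open}, the preceding $2(\nu+1)$ \textbf{witnesses}, and all earlier ones \textbf{ordinary}. If there are too few segments, the groups are filled in this order as far as possible.

For an ordinary segment $k$, let $\B_k$ be the set of marked blocks in the witnesses of its level. For a witness $k$, let $\B_k$ be the set of marked blocks in the open segments of its level. In both cases these blocks come from exactly $2(\nu+1)$ segments, all later than $k$. Hence
\begin{equation}\label{enough}
|H_k|\le\eps_\nu B\le|\B_k|\le2\eps_\nu B.
\end{equation}
Let $R^0$ be the part of $E$ in unmarked blocks, and let $R$ be the union of $R^0$ and the sets $H_k$ with $k$ open. Write $R_k$ for the part of $R$ in segment $k$.

\emph{Step 2: the report.} The node sends the levels of the segments, the set $R^0$, the sets $H_k$ for open $k$, and the restriction of $\hat u$ to the complement of $R$. It adds the value of Lemma~\ref{check} for $\hat\sigma$ and the zero note. It also sends the data for four tests, which $T$ performs on $z$.
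\begin{enumerate}
\item[(T1)] For each segment $k$, it sends a set $U_k$ from Lemma~\ref{isolate}, with $M=2^{|R_k|}$, that isolates $\hat u_{R_k}$ in the restriction of $X$ to $R_k$. The test is that $z_{R_k}\in U_k$.
\item[(T2)] For each witness, it sends the marked blocks $b$ and their numbers $t_b$. The test is that $z$ and $\hat u$ agree in at least $t_b$ rounds of each such block. These blocks do not meet $R$, so $T$ knows $\hat u$ on them.
\item[(T3)] For each witness $k$ and each $b\in\B_k$, it sends the $k$-th digit of $\hat u_{j(b)}$. The test is that $z_{j(b)}$ has the same $k$-th digit. Here $b$ lies in an open segment, so $T$ knows $j(b)$.
\item[(T4)] It sends a set $Q\subseteq E\setminus R$ of size $O(\sqrt B)$, chosen in Step~3. The test is that $z_Q=\hat u_Q$.
\end{enumerate}

\emph{Step 3: all tests pass if and only if $u=\hat u$.} If $u=\hat u$, then $z_E=\hat u_E$ by~\eqref{basic}, and all tests pass.

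Suppose that $u\ne\hat u$ and that (T1)--(T3) pass. Let $k$ be the first segment with $u^k\ne\hat u^k$. On this segment $h=\hat h$. Thus $u^k$ lies in the restriction of $X$ to the segment, and $z_j=u_j$ in each of its rounds $j\in E$. By (T1), $u$ and $\hat u$ agree on $R_k$. So $k$ is ordinary or a witness, and $u^k$ lies in the sub-box $X_k$ of words that agree with $\hat u^k$ outside $H_k$. This box has size $2^{|H_k|}$.

We claim that for each $b\in\B_k$, the digit $\phi(u^k)_b$ of the true tag $h_b$ lies in a set $S_{k,b}$ of size at most $9$ that depends only on $k$, $b$ and the view. Put $j=j(b)$. By~\eqref{basic}, one of the following holds modulo $q$:
\begin{equation}\label{three}
h_b=d_j,\qquad z_j+h_b=y_j,\qquad z_j+2h_b=y'_j.
\end{equation}

First let $k$ be ordinary, and suppose that $\delta=\hat h_b-h_b\ne0$. In every round $j'\in b\setminus E$ the view is $(\hat u_{j'}+\hat h_b,\hat u_{j'}+2\hat h_b)$, so~\eqref{basic} gives $z_{j'}\in\{\hat u_{j'}+\delta,\hat u_{j'}+2\delta\}$. Since $0<|2\delta|<q$, we have $z_{j'}\ne\hat u_{j'}$. Test (T2) then forces agreement on all of $E\cap b$, and in particular $z_j=\hat u_j$. As $0\le2h_b<q$, each equation in~\eqref{three} now determines $h_b$. Together with $\hat h_b$, this leaves at most four values of $h_b$.

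Now let $k$ be a witness. By (T3), the $k$-th digit of $z_j$ is that of $\hat u_j$. The first equation in~\eqref{three} leaves one value of $\phi(u^k)_b$. In the second, the integer $z_j+h_b$ equals $y_j$ or $y_j+q$, and the carry into the $k$-th digit of this sum is $0$ or $1$. This leaves at most four values for the $k$-th digit of $h_b$. In the same way, the third equation leaves at most four values for the $k$-th digit of $2h_b$, which is $2\phi(u^k)_b$. The total is at most $9$, as claimed.

For every segment $k$ that is ordinary or a witness, $V_2$ can therefore compute
\[
\mathcal L_k=\{v\in X_k\setminus\{\hat u^k\}:\phi(v)_b\in S_{k,b}\text{ for all }b\in\B_k\}.
\]
If $|\B_k|<\sqrt B$, it puts all of $H_k$ into $Q$, which adds fewer than $\sqrt B$ rounds by~\eqref{enough}. Otherwise $|\mathcal L_k|<L$ by~\eqref{enough} and Lemma~\ref{hash}. In that case, for each $v\in\mathcal L_k$, it puts into $Q$ one round of $H_k$ where $v$ and $\hat u^k$ differ. Thus $|Q|=O(\sqrt B)$.

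For the first differing segment $k$ we have shown that $u^k\in\mathcal L_k$. So some $j\in Q\cap H_k$ has $z_j=u_j\ne\hat u_j$, and (T4) fails.

\emph{Step 4: decoding.} If all tests pass, then $u=\hat u$. The terminal reads $u$ from the report outside $R$ and from $z$ on $R$. It then obtains $x$ from Lemma~\ref{check}(a).

If a test fails, then $u\ne\hat u$, and this implies $\sigma\ne\hat\sigma$. Indeed, equal signatures would give $u\in X$, so $u$ and $\hat u$ would be distinct words of the same color at distance at most $\rho$. By Lemma~\ref{check}(b), $T$ obtains $x$, $\hat h$, $h$ and $\chi(u)$. It sets $\tilde u_j=\hat u_j$ if $j\notin R$ and $h_j=\hat h_j$, and $\tilde u_j=z_j$ otherwise. By~\eqref{basic}, $\tilde u$ agrees with $u$ outside $E$. Hence $u$ is the unique word of color $\chi(u)$ within distance $\rho$ of $\tilde u$.

\emph{Step 5: counting.} The levels and $Q$ take $\e^{o(B)}$ values, and Lemma~\ref{check} contributes $N_0$. For fixed $R$, the restriction of $\hat u$ and the sets $U_k$ take at most $q^n(2/q)^{|R|}\e^{o(B)}$ values. We fix the levels and sum the weight $(2/q)^{|R|}$ over the remaining items.

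Consider $R^0$ in one segment. For each $t\ge1$, the number $\beta$ of blocks that meet $R^0$ in exactly $t$ rounds is zero or exceeds $4^{-t}B$. In the latter case $\binom B\beta\le(\e\,4^t)^\beta\le11^{t\beta}$. Each such block has total weight $\binom rt(2/q)^t\le11^{-t}$. So the total weight of the choices of $R^0$ in the segment is at most
\[
\prod_{t=1}^r\Big(1+\sum_{4^{-t}B<\beta\le B}\binom B\beta11^{-t\beta}\Big)\le(B+1)^r.
\]
All segments together contribute at most $(B+1)^{rK}=\e^{o(B)}$.

The other items concern only open segments and witnesses. For $0<\eps\le1$ we have
\[
A(\eps):=\sum_{0\le f\le\eps B}\frac{(2B)^f}{f!}\le\Big(\frac2\eps\Big)^{\eps B}\sum_{f\ge0}\frac{(\eps B)^f}{f!}=\Big(\frac{2\e}\eps\Big)^{\eps B}.
\]
For an open segment of level $\nu$, the choices of $H_k$ have total weight at most $\sum_{f\le\eps_\nu B}\binom\ell f(2/q)^f\le A(\eps_\nu)$.

For a witness of level $\nu$, the data of (T2) form a vector of $B$ nonnegative integers with sum at most $f=\lfloor\eps_\nu B\rfloor$. There are $\binom{B+f}f\le A(\eps_\nu)$ such vectors. Its digits in (T3) take at most $72^{2\eps_\nu B}$ values, by~\eqref{enough}.

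At most $4(\nu+1)$ segments of level $\nu$ are open or witnesses. Their combined contribution over all levels is therefore at most $\e^{\kappa_1B}$, where
\[
\kappa_1=\sum_{\nu\ge1}4(\nu+1)\,\eps_\nu\ln\frac{2\e\cdot72^2}{\eps_\nu}<\infty.\qedhere
\]
\end{proof}

Combining the three classes gives the main result.

\begin{theorem}\label{main}
There are absolute constants $\kappa$ and $q_0$ with the following property. For every $q\ge q_0$, the Diamond Network with causal intermediate nodes, and with an adversary that may change the corrupted edge in each round, satisfies
\[
\Cm(q)\ \ge\ 1-\frac{\kappa}{q(\ln q)^2}\ \ge\ \log_q\Big(q-\frac{\kappa}{\ln q}\Big).
\]
In particular, $q-q^{\Cm(q)}\to0$ as $q\to\infty$.
\end{theorem}
\begin{proof}
The outer code has $q^m$ words and uses $m=n+\ell=(K+1)Br$ rounds. Use disjoint sets of reports for the classes in Propositions~\ref{case1}, \ref{case2} and~\ref{case3}. Since $\ell/q\le B/22$, we have $N_0\le2q^\ell\e^{(3P+3)B/22}$. Hence, for an absolute constant $\kappa_2$ and all large $B$, the set of all views can be reported with $q^m\e^{\kappa_2B}$ values. Lemma~\ref{delay} gives
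\[
1-\Cm(q)\le\frac{\kappa_2B/\ln q+1}{(K+1)Br}.
\]
Let $B\to\infty$, and use $K+1\ge\ln q/(4\ln72)$ and $r\ge q/23$. This proves the first inequality with $\kappa=92\,\kappa_2\ln72$. The second follows from $q\,\e^{-\kappa/(q\ln q)}\ge q-\kappa/\ln q$. The last assertion follows because $\Cm(q)\le1$.
\end{proof}

The rate in Theorem~\ref{old} lies at least $1/(q\ln q)$ below the cut-set bound. For large alphabets, memory at $V_2$ thus shrinks this gap by a factor of order at least $\ln q$, while $V_1$ only forwards. By Proposition~\ref{half}, repetition codes can shrink it by a factor of at most about $2$.

\section{Open Questions and Future Work}\label{sec:open}

We have shown that the loss of a full symbol against a moving adversary depends on $V_2$ being memoryless. The exact value of $\Cm(q)$ remains open for every $q$. Propositions~\ref{gain} and~\ref{binary} give $0.63<\Cm(2)<0.94$, and for $q\ge3$ we do not know whether $\Cm(q)<1$. The factor $\ln q$ gained in Theorem~\ref{main} comes from the number of digits that fit into one tag, and it would be interesting to know whether it is optimal. Finally, our constants and block lengths are large, and several maps are chosen at random or greedily. An explicit scheme with short delay and vanishing loss is still to be found.

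\end{document}
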